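# A short proof of the consistency of least squares pricing of Bermudan options with bounded Lipschitz payoffs in estimated financial models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fromkorth and Kohler (2012) studied least squares spline estimates of the price of a Bermudan option, computed from paths of a Black–Scholes, GARCH or Merton model with estimated parameters. Their consistency theorems concern bounded Lipschitz payoffs, suitably growing spline spaces, and parameter errors that vanish fast enough relative to the Lipschitz constants of the splines. We give a short proof of these theorems and of the general result behind them. A volume comparison and Hoeffding's inequality replace the theory of regression with errors in the variables, and a conditional independence assumption is no longer needed. We require that the slopes permitted to the splines tend to infinity. An example shows that this requirement, which two of the original statements leave implicit, cannot be dropped.

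*AMS classification:* Primary 65C05, 93E24; secondary 60G40.

*Key words and phrases:* Bermudan options, consistency, estimated parameters, least squares splines, regression based Monte Carlo methods.

## 1 Introduction

A Bermudan option can be exercised once, at any of the dates $0,\dots,T$. Let the $\mathbb R^d$-valued Markov process $X=(X_0,\dots,X_T)$, with fixed initial value $X_0=x_0$, describe the market under the pricing measure, and let $f_t$ be the discounted payoff function at date $t$. The price of the option is
$$V_0=\sup_\tau \mathbf E\{f_\tau(X_\tau)\},$$
where $\tau$ runs through the stopping times with values in $\{0,\dots,T\}$. For nonnegative payoffs it is obtained from the continuation values
$$q_T=0,\qquad q_t(x)=\mathbf E\big\{\max\{f_{t+1}(X_{t+1}),q_{t+1}(X_{t+1})\}\,\big|\,X_t=x\big\}\quad(t<T)\tag{1}$$
as
$$V_0=\max\{f_0(x_0),q_0(x_0)\}\tag{2}$$
(cf., e.g., Section 8.1 in Glasserman (2004)). Only (1) and (2) are used below, so the sign of the payoffs plays no further role.

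Regression based Monte Carlo methods replace the conditional expectations in (1) by regression estimates computed from simulated paths. They go back to Carriere (1996), Tsitsiklis and Van Roy (1999) and Longstaff and Schwartz (2001). For paths drawn from the true model, Egloff (2005) and Zanger (2009, 2020) derived error bounds from Vapnik–Chervonenkis theory. Belomestny and Schoenmakers (2018) treated paths of an approximating particle system by matrix perturbation arguments, under conditions on the eigenvalues of the Gram matrix.

In practice the paths come from a model whose parameters have been estimated. Fromkorth and Kohler (2012), cited as FK from now on, established consistency in this situation. Their proof, the only earlier one known to us, rests on Theorem 1 of Fromkorth and Kohler (2011), an exponential error bound for least squares regression with errors in the variables. That bound requires a conditional independence property of the simulated paths. Moreover, an empirical error has to be carried through the backward induction together with the $L_2$ error.

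We show that no such regression theorem is needed. We regard the square root of the least squares criterion as a function of two arguments: the candidate for date $t$ and the function inserted at date $t+1$. Uniformly in both arguments, it is close to its population counterpart in the true model (Lemma 1). After that, the backward induction is a single deterministic chain of inequalities. Apart from textbook properties of B-splines, the only result we quote is Hoeffding's inequality.

The ingredients are known. Covering a finite-dimensional ball in the supremum norm and applying an exponential inequality is standard in learning theory (cf., e.g., Cucker and Smale (2002)). Uniformity over pairs of functions, which allows one sample to be reused in all steps, is the device employed for fitted value iteration by Munos and Szepesvári (2008). The comparison with true paths driven by the same noise, and the use of the Lipschitz constraint to control it, are due to FK. Our contribution is the observation that these tools alone yield the theorems of FK.

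Section 2 introduces the estimates, Section 3 states the theorems for the three models, and Section 4 contains the proofs. For simulations we refer to FK.

## 2 Definition of the estimates

Throughout, the $f_t$ are bounded in absolute value by $C>0$ and Lipschitz continuous with constant $L$. In particular $|q_t|\le C$. We write $|\cdot|$ for Euclidean norms and put $\|g\|_t=(\mathbf E\{g(X_t)^2\})^{1/2}$. If $g$ is a random function, it is held fixed in this integral.

Let $\bar X_i=(\bar X_{0,i},\dots,\bar X_{T,i})$, $i=1,\dots,n$, be the simulated paths; their dependence on $n$ is suppressed. Given a nonempty set $\mathcal F_n$ of real functions on $\mathbb R^d$, put $\hat q_{n,T}=0$ and choose, for $t=T-1,\dots,0$,
$$\hat q_{n,t}\in\arg\min_{g\in\mathcal F_n}\frac1n\sum_{i=1}^n\Big|g(\bar X_{t,i})-\max\{f_{t+1}(\bar X_{t+1,i}),\hat q_{n,t+1}(\bar X_{t+1,i})\}\Big|^2.\tag{3}$$
As usual, minimizers are assumed to exist and to be selected as measurable functions of the paths. The estimated price is $\hat V_{0,n}=\max\{f_0(x_0),\hat q_{n,0}(x_0)\}$. We call the estimates *consistent* if
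$$\|\hat q_{n,t}-q_t\|_t\to0\quad(t=0,\dots,T)\qquad\text{and}\qquad\hat V_{0,n}\to V_0\qquad\text{in probability.}\tag{4}$$

In the three models, $\mathcal F_n$ is a set of splines of a fixed degree $M\ge1$. Take a box $Q_n=\prod_{\nu=1}^d[A_{\nu,n},B_{\nu,n}]$ and divide its $\nu$-th side into $K_{\nu,n}$ intervals of equal length $w_{\nu,n}$. For $j\in\mathbb Z^d$ let $u_j=(A_{\nu,n}+j_\nu w_{\nu,n})_{\nu=1,\dots,d}$. Let $\psi_j$ be the tensor product B-spline on this grid which has degree $M$ in each variable and support $u_j+\prod_\nu[0,(M+1)w_{\nu,n}]$. With the unit vectors $e_\nu$, a height bound $\beta_n>0$ and slope bounds $s_{\nu,n}>0$, define
$$\mathcal S_n=\Big\{\sum_{j\in\mathbb Z^d}c_j\psi_j:\ |c_j|\le\beta_n,\ \ |c_j-c_{j-e_\nu}|\le s_{\nu,n}w_{\nu,n}\ \text{ for all }j,\nu,\ \ c_j=0\text{ if }\operatorname{supp}\psi_j\cap Q_n=\emptyset\Big\}.$$
We shall assume that, for every $\nu$ and $n\to\infty$,
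$$A_{\nu,n}\to-\infty,\quad B_{\nu,n}\to\infty,\quad w_{\nu,n}\to0,\quad\beta_n\to\infty,\quad\frac{\beta_n^5K_{1,n}\cdots K_{d,n}}n\to0,\tag{5}$$
and that, for a given sequence $\gamma_n$,
$$s_{\nu,n}\to\infty,\qquad s_{\nu,n}\le\gamma_n/\sqrt d\quad\text{for large }n.\tag{6}$$
Note that (6) forces $\gamma_n\to\infty$.

**Remark 1.** The hypotheses of each of Theorems 1–3 of FK imply (5). Their slope bound can be read in two ways, and (6) accommodates both.

(a) FK describe $\gamma_n$ as the Lipschitz constant of the splines. This corresponds to $s_{\nu,n}=\gamma_n/\sqrt d$. Then (6) says only that $\gamma_n\to\infty$, which holds in all three of their theorems.

(b) Their displayed definition corresponds to $s_{\nu,n}=\gamma_n/(\sqrt d\,(B_{\nu,n}-A_{\nu,n}))$. Then (6) says that $\gamma_n/(B_{\nu,n}-A_{\nu,n})\to\infty$. FK assume this in their Theorem 2, but not in their Theorems 1 and 3.

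Under reading (b), those two theorems are false without this condition. Indeed, take either model with $d=1$, $T=2$ and $\sigma>0$, and suppose that $s_{1,n}\le s<\infty$ along a subsequence. (Their hypotheses admit, for instance, $-A_{1,n}=B_{1,n}=\beta_n=\gamma_n=\log(n+1)$ and $K_{1,n}=\lceil\gamma_n^2\rceil$ with exact model parameters.) Let $f_0=f_1=0$ and $f_2(x)=\kappa\min\{1,\max\{x,0\}\}$. Then $q_1$ is $\kappa$ times a fixed continuous nonconstant function, so for large $\kappa$ it is not $s$-Lipschitz. But $X_1$ has a positive density, so (4) would make $q_1$ a Lebesgue-a.e. limit of $s$-Lipschitz functions, a contradiction.

## 3 Main results

In each model the simulated paths are $n$ independent copies of the process $\bar X^{(n)}$ obtained from $X$ by substituting estimated parameters for the true ones. As in FK, the estimated parameters are deterministic sequences. The initial value and the riskless rate $r$ are known.

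### 3.1 A Black–Scholes model

Let $W$ be a $d$-dimensional Wiener process and $\sigma$ a $d\times d$ matrix with rows $\sigma_1,\dots,\sigma_d$. The vector of log prices is
$$X_t=x_0+t\,\big(r-\tfrac12|\sigma_k|^2\big)_{k=1,\dots,d}+\sigma W_t .$$
The simulation uses a matrix $\hat\sigma_n$ in place of $\sigma$.

**Theorem 1.** *Let the payoff functions be bounded and Lipschitz continuous, and let $\mathcal F_n=\mathcal S_n$ satisfy (5) and (6). If $\gamma_n(\hat\sigma_n-\sigma)\to0$, then the estimates are consistent.*

### 3.2 A GARCH model

Let $\epsilon_1,\epsilon_2,\dots$ be independent and standard normal. In the model of Duan (1995) the log price is
$$Z_t=z_0+rt-\frac12\sum_{j=1}^th_j+\sum_{j=1}^t\sqrt{h_j}\,\epsilon_j,$$
where $h_t=0$ for $t\le0$ and
$$h_t=a_0+\sum_{j=1}^qa_jh_{t-j}(\epsilon_{t-j}-\lambda)^2+\sum_{j=1}^pb_jh_{t-j}\qquad(t\ge1).\tag{7}$$
The $\epsilon_t$ with $t\le0$ do not affect the prices, and we set them equal to zero. The Markov state, of dimension $d=1+q+\max\{p,q\}$, is
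$$X_t=(Z_t,\ \epsilon_t,\dots,\epsilon_{t+1-q},\ h_t,\dots,h_{t+1-\max\{p,q\}}).$$
The parameter $\theta=(a_0,\dots,a_q,b_1,\dots,b_p,\lambda)$ and its estimates $\hat\theta_n$ have nonnegative entries, and $a_0>0$.

**Theorem 2.** *Let the payoff functions be bounded and Lipschitz continuous, and let $\mathcal F_n=\mathcal S_n$ satisfy (5) and (6). If $\gamma_n(\hat\theta_n-\theta)\to0$, then the estimates are consistent.*

For the last entry of $\theta$, FK impose the stronger condition $\gamma_n^2(\hat\lambda_n-\lambda)\to0$.

### 3.3 A Lévy model

Let a Wiener process $W$, a Poisson process $N$ of intensity $\lambda$ and standard normal variables $\xi_1,\xi_2,\dots$ be independent. In the model of Merton (1976) the log price is
$$X_t=x_0+\mu t+\sigma W_t+\sum_{j=1}^{N_t}(m+\delta\xi_j),\qquad\mu=r-\frac{\sigma^2}2-\lambda\big(e^{m+\delta^2/2}-1\big).$$
The simulation uses $\hat\sigma_n$, $\hat m_n$, $\hat\delta_n$ and $\hat\lambda_n\ge0$, and the drift $\hat\mu_n$ computed from them by the same formula.

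**Theorem 3.** *Let the payoff functions be bounded and Lipschitz continuous, and let $\mathcal F_n=\mathcal S_n$ satisfy (5) and (6). If*
$$\gamma_n(\hat\sigma_n-\sigma)\to0,\quad\gamma_n(\hat m_n-m)\to0,\quad\gamma_n(\hat\delta_n-\delta)\to0\quad\text{and}\quad\gamma_n^2(\hat\lambda_n-\lambda)\to0,$$
*then the estimates are consistent.*

## 4 Proofs

### 4.1 An auxiliary lemma

For $t<T$, bounded measurable functions $g,h$ and a path $z=(z_0,\dots,z_T)$, define the residual
$$R_t^{g,h}(z)=g(z_t)-\max\{f_{t+1}(z_{t+1}),h(z_{t+1})\}.$$
Its root mean squares in the true model and on the simulated paths are
$$\ell_t(g,h)=\Big(\mathbf E\{R_t^{g,h}(X)^2\}\Big)^{1/2},\qquad\bar\ell_{n,t}(g,h)=\Big(\frac1n\sum_{i=1}^nR_t^{g,h}(\bar X_i)^2\Big)^{1/2}.$$
Thus $\ell_t$ is a deterministic functional, and (3) says that $\hat q_{n,t}$ minimizes $\bar\ell_{n,t}(\cdot,\hat q_{n,t+1})$ over $\mathcal F_n$.

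We use the inequality of Hoeffding (1963): if $U_1,\dots,U_n$ are independent and identically distributed with values in $[0,c]$, then
$$\mathbf P\Big\{\Big|\frac1n\sum_{i=1}^nU_i-\mathbf EU_1\Big|>y\Big\}\le2e^{-2ny^2/c^2}\qquad(y>0).$$

**Lemma 1.** *Let $\mathcal F_n$ be a subset of a linear space of functions of dimension $D_n\ge1$. Let its members be bounded in absolute value by $\beta_n$ and Lipschitz continuous with constant $\gamma_n$. Let $\bar X_1,\dots,\bar X_n$ be arbitrary random paths, and let $X'_1,\dots,X'_n$ be independent copies of $X$ on the same probability space; both families may depend on $n$. Assume that*
$$\frac{D_n\beta_n^5}n\to0\tag{8}$$
*and*
$$\frac{(1+\gamma_n)^2}n\sum_{i=1}^n|\bar X_i-X'_i|^2\to0\quad\text{in probability.}\tag{9}$$
*Then, with $\mathcal G_n=\mathcal F_n\cup\{0\}$,*
$$\Delta_n:=\max_{t<T}\ \sup_{g,h\in\mathcal G_n}|\bar\ell_{n,t}(g,h)-\ell_t(g,h)|\to0\quad\text{in probability.}$$

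**Proof.** Define $\ell_{n,t}$ like $\bar\ell_{n,t}$, but with $X'_i$ in place of $\bar X_i$. For $g,h\in\mathcal G_n$ the function $R_t^{g,h}$ is Lipschitz continuous with constant $2\gamma_n+L$. The triangle inequality in $\mathbb R^n$ therefore gives
$$|\bar\ell_{n,t}(g,h)-\ell_{n,t}(g,h)|\le(2\gamma_n+L)\Big(\frac1n\sum_{i=1}^n|\bar X_i-X'_i|^2\Big)^{1/2}.$$
The right-hand side does not depend on $t,g,h$ and tends to zero in probability by (9). It remains to compare $\ell_{n,t}$ with $\ell_t$.

Fix $\eta>0$. We choose a finite set $\mathcal N_n\subset\mathcal G_n$ such that every member of $\mathcal G_n$ is within $\eta$ of $\mathcal N_n$ in the supremum norm. If $\beta_n\le\eta$, take $\mathcal N_n=\{0\}$. Otherwise take a maximal subset of $\mathcal G_n$ whose members have mutual distances greater than $\eta$. In the span of $\mathcal G_n$, the balls of radius $\eta/2$ around these members are disjoint and lie in the ball of radius $\beta_n+\eta/2$ around zero. Comparing volumes yields
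$$|\mathcal N_n|\le(1+2\beta_n/\eta)^{D_n}\le\exp(2D_n\beta_n/\eta).$$

Moving $g$ and $h$ to nearest points of $\mathcal N_n$ changes the residual by at most $2\eta$ everywhere. It hence changes each of $\ell_{n,t}$ and $\ell_t$ by at most $2\eta$. Furthermore, $|\ell_{n,t}-\ell_t|>\eta$ implies $|\ell_{n,t}^2-\ell_t^2|>\eta^2$, and all residuals are bounded in absolute value by $\rho_n=2\beta_n+C$. Hoeffding's inequality, applied to the squared residual for each $t$ and each pair from $\mathcal N_n$, now shows that
$$\mathbf P\Big\{\max_{t<T}\sup_{g,h\in\mathcal G_n}|\ell_{n,t}(g,h)-\ell_t(g,h)|>5\eta\Big\}\le2T|\mathcal N_n|^2e^{-2n\eta^4/\rho_n^4}=2T\exp\Big(-\frac{2n}{\rho_n^4}\Big(\eta^4-\frac{\rho_n^4\log|\mathcal N_n|}n\Big)\Big).$$
(The suprema are measurable because $\mathcal G_n$ is separable in the supremum norm.) The quantity $\rho_n^4\log|\mathcal N_n|$ vanishes if $\beta_n\le\eta$ and is at most $(2+C/\eta)^4(2/\eta)D_n\beta_n^5$ otherwise. By (8) it is $o(n)$, and so is $\rho_n^4$. The probability therefore tends to zero. $\square$

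### 4.2 A general consistency result

**Theorem 4.** *Let the payoff functions be bounded and Lipschitz continuous, and let the assumptions of Lemma 1 hold. If*
$$\alpha_{n,t}:=\inf_{g\in\mathcal F_n}\|g-q_t\|_t\to0\qquad(t=0,\dots,T-1),\tag{10}$$
*then the estimates are consistent.*

**Proof.** Fix $t<T$ and put $v_t=\ell_t(q_t,q_{t+1})\le2C$. By (1), $R_t^{q_t,q_{t+1}}(X)$ has conditional mean zero given $X_t$. So for all bounded measurable $g$,
$$\ell_t(g,q_{t+1})^2=v_t^2+\|g-q_t\|_t^2.\tag{11}$$
Since $|\max\{a,b\}-\max\{a,c\}|\le|b-c|$, we also have, for all bounded measurable $g,h$,
$$|\ell_t(g,h)-\ell_t(g,q_{t+1})|\le\|h-q_{t+1}\|_{t+1}.$$

Write $\mathcal E_{n,t}=\|\hat q_{n,t}-q_t\|_t$. Because $\hat q_{n,t+1}\in\mathcal G_n$, the functionals $\bar\ell_{n,t}(\cdot,\hat q_{n,t+1})$ and $\ell_t(\cdot,q_{t+1})$ differ on $\mathcal F_n$ by at most $\zeta_n=\Delta_n+\mathcal E_{n,t+1}$. As $\hat q_{n,t}$ minimizes the first of them, every $g\in\mathcal F_n$ satisfies
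$$\ell_t(\hat q_{n,t},q_{t+1})\le\bar\ell_{n,t}(\hat q_{n,t},\hat q_{n,t+1})+\zeta_n\le\bar\ell_{n,t}(g,\hat q_{n,t+1})+\zeta_n\le\ell_t(g,q_{t+1})+2\zeta_n.$$
We insert (11) at both ends and take the infimum over $g$:
$$\sqrt{v_t^2+\mathcal E_{n,t}^2}\ \le\ v_t+\alpha_{n,t}+2\Delta_n+2\mathcal E_{n,t+1}.$$
Here $v_t$ does not depend on $n$, and $\mathcal E_{n,T}=0$. By (10), Lemma 1 and backward induction, $\mathcal E_{n,t}\to0$ in probability for every $t$. Finally, $X_0=x_0$ and (2) give
$$|\hat V_{0,n}-V_0|\le|\hat q_{n,0}(x_0)-q_0(x_0)|=\mathcal E_{n,0}.\qquad\square$$

**Remark 2.** This contains Theorem 4 of FK, where we read the hypothesis "$\delta_n\to\infty$" as $\gamma_n\to\infty$ (no $\delta_n$ is defined there, and their proof uses $\gamma_n\ge L$). Under that hypothesis (9) is equivalent to their condition on the paths. Their conditional independence assumption (18) and their condition $D_n\beta_n^3\to\infty$ are not needed.

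For splines, only a mean square comparison of the two models remains to be checked.

**Corollary 1.** *Let the payoff functions be bounded and Lipschitz continuous, and let $\mathcal F_n=\mathcal S_n$ satisfy (5) and (6). Let the simulated paths be independent copies of a process $\bar X^{(n)}$. If $X$ and $\bar X^{(n)}$ can be realized on a common probability space in such a way that*
$$\gamma_n^2\,\mathbf E\{|\bar X^{(n)}_t-X_t|^2\}\to0\qquad(t=0,\dots,T),\tag{12}$$
*then the estimates are consistent.*

**Proof.** We verify the assumptions of Theorem 4 for large $n$. Assertion (4) depends only on the law of the simulated paths, so we may take the pairs $(X'_i,\bar X_i)$ to be independent copies of $(X,\bar X^{(n)})$. Then (9) follows from (12), $\gamma_n\to\infty$ and Markov's inequality.

B-splines are nonnegative and sum to one. Away from the grid hyperplanes,
$$\partial_\nu\sum_jc_j\psi_j=\sum_j\frac{c_j-c_{j-e_\nu}}{w_{\nu,n}}\,\psi_j^{[\nu]},$$
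where the $\psi_j^{[\nu]}$ are the B-splines whose degree in the $\nu$-th variable is lowered by one (cf., e.g., Chapters IX and X in de Boor (1978)). Hence each $g\in\mathcal S_n$ satisfies $|g|\le\beta_n$ and $|\partial_\nu g|\le s_{\nu,n}\le\gamma_n/\sqrt d$. Being continuous, $g$ is Lipschitz continuous with constant $\gamma_n$. The number of $\psi_j$ whose support meets $Q_n$ is $D_n=\prod_\nu(K_{\nu,n}+M+2)$, so (5) implies (8).

Compactly supported Lipschitz functions are dense in $L_2(\mathbf P_{X_t})$. For (10) it thus suffices to approximate such a function $\varphi$ uniformly by members of $\mathcal S_n$. Let $\Lambda$ be its Lipschitz constant. Following Schoenberg's classical construction, we use function values as coefficients and put $g_n=\sum_j\varphi(u_j)\psi_j$. For large $n$ we have $\operatorname{supp}\varphi\subset Q_n$, $\sup|\varphi|\le\beta_n$ and $\Lambda\le s_{\nu,n}$ for all $\nu$, so that $g_n\in\mathcal S_n$. Moreover, for every $x$,
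$$|g_n(x)-\varphi(x)|\le\sum_j|\varphi(u_j)-\varphi(x)|\,\psi_j(x)\le\Lambda(M+1)\sum_{\nu=1}^dw_{\nu,n}\to0.\qquad\square$$

It remains to verify (12) in each model. Since $\gamma_n\to\infty$, the estimated parameters converge and are therefore bounded. The constants below do not depend on $n$.

### 4.3 Proof of Theorem 1

Use the same Wiener process in both models. With the Euclidean norm on matrices,
$$\mathbf E\{|\bar X^{(n)}_t-X_t|^2\}=t\,|\hat\sigma_n-\sigma|^2+\frac{t^2}4\sum_{k=1}^d\big(|\hat\sigma_{n,k}|^2-|\sigma_k|^2\big)^2=O(|\hat\sigma_n-\sigma|^2).$$
This gives (12), and Corollary 1 applies. $\square$

### 4.4 Proof of Theorem 2

Use the same vector $\epsilon=(\epsilon_1,\dots,\epsilon_T)$ in both models, and mark the quantities of the estimated model by a bar. By (7) and induction, each $h_t$ is a polynomial in $(\theta,\epsilon)$. The mean value theorem hence provides constants $c,k$ such that
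$$|\bar h_t-h_t|\le c\,|\hat\theta_n-\theta|\,(1+|\epsilon|)^k\qquad(t\le T).$$
For $j\ge1$ we have $h_j\ge a_0$ and $\bar h_j\ge0$, so $|\bar h_j^{1/2}-h_j^{1/2}|\le|\bar h_j-h_j|/\sqrt{a_0}$. Consequently
$$|\bar Z_t-Z_t|\le\sum_{j=1}^t\Big(\frac12+\frac{|\epsilon_j|}{\sqrt{a_0}}\Big)|\bar h_j-h_j|.$$
The $\epsilon$-coordinates of the two states agree, and all moments of $|\epsilon|$ are finite. Thus $\mathbf E\{|\bar X^{(n)}_t-X_t|^2\}=O(|\hat\theta_n-\theta|^2)$, and Corollary 1 applies. $\square$

### 4.5 Proof of Theorem 3

Let $\Pi$ be a Poisson process of intensity one, independent of $W$ and the $\xi_j$, and put $J(u)=\sum_{j\le\Pi(u)}\xi_j$. The two processes can be realized as
$$\begin{aligned}X_t&=x_0+\mu t+\sigma W_t+m\,\Pi(\lambda t)+\delta J(\lambda t),\\ \bar X^{(n)}_t&=x_0+\hat\mu_nt+\hat\sigma_nW_t+\hat m_n\Pi(\hat\lambda_nt)+\hat\delta_nJ(\hat\lambda_nt).\end{aligned}$$
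Then
$$\begin{aligned}\bar X^{(n)}_t-X_t={}&(\hat\mu_n-\mu)t+(\hat\sigma_n-\sigma)W_t+(\hat m_n-m)\Pi(\lambda t)+(\hat\delta_n-\delta)J(\lambda t)\\&+\hat m_n\big(\Pi(\hat\lambda_nt)-\Pi(\lambda t)\big)+\hat\delta_n\big(J(\hat\lambda_nt)-J(\lambda t)\big).\end{aligned}$$
The variables $W_t$, $\Pi(\lambda t)$ and $J(\lambda t)$ are square integrable, and $\mu$ is a smooth function of $(\sigma,m,\delta,\lambda)$. With $y=t|\hat\lambda_n-\lambda|$, the two increments in the second line have second moments $y+y^2$ and $y$, respectively. Therefore
$$\mathbf E\{|\bar X^{(n)}_t-X_t|^2\}=O\big(|\hat\sigma_n-\sigma|^2+|\hat m_n-m|^2+|\hat\delta_n-\delta|^2+|\hat\lambda_n-\lambda|\big).$$
The hypotheses of the theorem give (12), and Corollary 1 applies. $\square$
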